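\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Path{\mathcal{P}}

\title{Tight Query Bounds for Distributionally Robust Optimization\\ of Overparameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RECOVER method of Qi et al.\ solves KL-regularized distributionally robust optimization (DRO) under a Polyak-\L ojasiewicz (PL) condition, which they justify for overparameterized networks with the square loss. We determine how far its guarantee can be improved for smooth models of this kind. The model has $n$ outputs, each $1$-Lipschitz and $\beta$-smooth, and the eigenvalues of its tangent kernel are at least $\gamma$. A query returns one output and its gradient. We prove that every randomized algorithm needs $\Omega(n+n^{3/2}\beta/\gamma)$ queries, and we give a duality-free algorithm that uses $\widetilde O(n/\gamma+n^{3/2}\beta/\gamma)$. Neither bound depends on the regularization parameter. For fixed small $\gamma$, polylogarithmically many passes over the data therefore suffice exactly when $\beta=\widetilde O(n^{-1/2})$. Earlier guarantees need $\beta=\widetilde O(1/n)$ for this, and give $\sqrt n$ passes at the threshold. Once $\beta$ exceeds the threshold by logarithmic factors, the complexity for accuracy $\epsilon$ is $\Theta(n^{3/2}\beta/\gamma+n\log\log(1/\epsilon))$.
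\end{abstract}

\section{Introduction}

DRO trains a model against an adversary who reweights the examples. With losses $\ell_1,\dots,\ell_n$ and a KL penalty of strength $\lambda>0$ on the weights, the objective is
\begin{equation}\label{eq:dro}
F_\lambda(w)=\max_{p\in\Delta_n}\Big\{\sum_{i=1}^np_i\ell_i(w)-\lambda\sum_{i=1}^np_i\log(np_i)\Big\}
=\lambda\log\Big(\frac1n\sum_{i=1}^ne^{\ell_i(w)/\lambda}\Big),
\end{equation}
where $w\in\R^d$ and $\Delta_n$ is the simplex. Qi, Guo, Xu, Jin and Yang~\cite{qi} minimize the second expression without storing $p$. Under a $\mu$-PL condition, their method RECOVER reaches objective gap $\epsilon$ with $O(1/(\mu\epsilon)+1/(\mu^{3/2}\sqrt\epsilon))$ samples. The first term is optimal for general online compositional problems.

The non-convex problems for which the PL condition is verified in~\cite[Lemma 2]{qi} have more structure. They are overparameterized networks with the square loss, and the verification applies a gradient lower bound from~\cite{als} to reweighted losses. The usual form of such an estimate is a lower bound on the tangent kernel. This leaves three issues open. First, the PL constant is of order $1/n$ even for a well-conditioned kernel. At fixed accuracy the term $\mu^{-3/2}$ then dominates, and it amounts to $\sqrt n$ passes over the data. Second, wide models have small curvature, but the guarantee does not improve as the curvature goes to zero. Third, the hidden constants grow exponentially in $1/\lambda$.

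\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\it
How many per-example gradients does (\ref{eq:dro}) require for a smooth model with a nondegenerate tangent kernel, and how nonlinear can the model be before a few passes stop being enough?
\end{minipage}}
\end{center}

We answer in terms of the curvature $\beta$ of each output and a lower bound $\gamma$ on the kernel eigenvalues.
\begin{enumerate}
\item We give an algorithm that uses $\widetilde O(n/\gamma+n^{3/2}\beta/\gamma)$ queries for every $\lambda$ (Theorem~\ref{thm:upper}). It samples uniformly and stores $O(d\log n)$ numbers. For $\beta\le n^{-1/2}$ it is faster, by a factor $\sqrt n$ up to logarithms, than the optimal rate for general smooth PL finite sums.
\item We prove that every randomized algorithm needs $\Omega(n+n^{3/2}\beta/\gamma)$ queries, even for constant accuracy and with unlimited memory (Theorem~\ref{thm:lower}). For constant $\beta$ and $\gamma$, the $\sqrt n$ passes in the guarantee of RECOVER are thus unavoidable.
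\item For fixed $\gamma$ the bounds match up to logarithms for all $\beta\le\sqrt n$, with a transition at $\beta=n^{-1/2}$. A logarithmic factor above the transition they match up to constants, including the dependence on $\gamma$ and $\epsilon$ (Corollary~\ref{cor:tight}).
\end{enumerate}
Table~\ref{tab} compares these bounds with earlier ones.

\section{Related Work}

Recursive variance reduction~\cite{sarah,spider} solves $L$-smooth $\mu$-PL finite sums with $O((n+\sqrt nL/\mu)\log(1/\epsilon))$ queries, as shown for PAGE~\cite{page}. Bai et al.~\cite{bai} matched this for linear-span methods under mean-square smoothness. Peng, Tang and Jia~\cite{peng} recently matched it for all randomized methods and individually smooth components, when $L/\mu\ge\sqrt n$. These lower bounds are for general finite sums and do not carry over to our class. Indeed, Theorem~\ref{thm:upper} improves on that rate in both $n$ and $\epsilon$.

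Least squares under a kernel lower bound is studied in~\cite{oymak,lzb}. Liu et al.~\cite{aiming} show that SGD needs only $\widetilde O(n/\gamma)$ steps when the model is almost linear. With the constants of Assumption~\ref{ass}, their condition requires at least $\beta=O(\gamma/n)$. Nesterov's modified Gauss--Newton method~\cite{nesterov} allows any curvature, but it evaluates the whole Jacobian at each step. Lower bounds for that oracle are given by Yudin and Gasnikov~\cite{yudin}, who also report a deterministic bound of Shi and Wang with a $\log\log(1/\epsilon)$ term. Those bounds count a full Jacobian as one query, so they leave open how much subsampling can save.

\begin{table}[t]
\centering
\caption{Query bounds under Assumption~\ref{ass} with $\beta\le1$. The first two rows substitute $\mu\asymp\gamma/n$ and $L=O(1)$ into the published rates, and the first omits factors depending on $\lambda$. Our lower bound holds in the range of Theorem~\ref{thm:lower}.}\label{tab}
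\medskip
\begin{tabular}{l|c|c|c}\hline
Method & Queries & $\beta=n^{-1/2}$, fixed $\gamma,\epsilon$ & Memory\\\hline
RECOVER~\cite{qi} & $O\big(n/(\gamma\epsilon)+(n/\gamma)^{3/2}/\sqrt\epsilon\big)$ & $O(n^{3/2})$ & $O(d)$\\
PAGE~\cite{page} & $\widetilde O(n^{3/2}/\gamma)$ & $\widetilde O(n^{3/2})$ & $O(d)$\\
Gauss--Newton~\cite{nesterov} & $\widetilde O(n+n^2\beta/\gamma)$ & $\widetilde O(n^{3/2})$ & $O(nd)$\\
\textbf{REDOVER} (this paper) & $\widetilde O(n/\gamma+n^{3/2}\beta/\gamma)$ & $\widetilde O(n)$ & $O(d\log n)$\\\hline
\textbf{Lower bound} (this paper) & $\Omega(n+n^{3/2}\beta/\gamma)$ & $\Omega(n)$ & any\\\hline
\end{tabular}
\end{table}

Several of our tools come from earlier work. Gradient estimators with nested or tree-structured reference points appear in~\cite{snvrg,asi}. Sums of proximal terms are used in~\cite{az}, and proximal terms on model outputs in~\cite{target}. The new step is to put output penalties on the same dyadic grid as the estimator, so that resetting a penalty pays for the variance of one update. Our lower bound builds on the chain of Carmon et al.~\cite{carmon} and the smooth masks of Arjevani et al.~\cite{arjevani}. From~\cite{peng} it takes the idea of spreading each hidden direction over all components, behind a blockwise radial map. The last link adapts the channel of Kornowski and Shamir~\cite{ks}, and doubly exponential scales are familiar from~\cite{ass}. The added difficulty here is to keep the Jacobian uniformly surjective on the whole space.

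\section{Preliminaries}

Let $c_i(w)=\hat y_i(w)-y_i$ be the residual on example $i$, and let $\ell_i=c_i^2$. Write $c=(c_1,\dots,c_n)$, and let $J(w)\in\R^{n\times d}$ be its Jacobian. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for linear and bilinear maps. For $a\in\R^n$ put $\|a\|_n=\|a\|/\sqrt n$. Let $\Lambda=\log_2(2n)$. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is said to be fixed, and a tilde hides logarithmic factors.

\begin{ass}\label{ass}
Let $\beta\ge0$ and $0<\gamma\le1$. For all $i$ and all $w,w'\in\R^d$:
\begin{enumerate}
\item[(a)] $\|\nabla c_i(w)\|\le1$;
\item[(b)] $\|\nabla c_i(w)-\nabla c_i(w')\|\le\beta\|w-w'\|$;
\item[(c)] $J(w)J(w)^\top\succeq\gamma I$;
\item[(d)] $\|c(0)\|_n\le1$.
\end{enumerate}
\end{ass}

\noindent{\bf Remark:} Conditions (a) and (d) fix the units. As an example, take the two-layer network $\hat y_i=W^{-1/2}\sum_{k=1}^W\pm\phi(\langle w_k,x_i\rangle)$ with $\frac12\le\phi'\le1$, $|\phi''|\le1$, and unit inputs with Gram matrix $G\succeq4\gamma I$. Its kernel is an average of matrices $DGD$ with diagonal $D\succeq I/2$. So (a)--(c) hold at every width $W$, with $\beta=W^{-1/2}$. ReLU networks are excluded by (b), as they are by the smoothness assumption in~\cite[Theorem 2]{qi}.

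\begin{lem}\label{lem:pl}
Under Assumption~\ref{ass}, for every $\lambda>0$ and every $w$,
\begin{equation}\label{eq:sandwich}
\|c(w)\|_n^2\le F_\lambda(w)\le n\|c(w)\|_n^2,
\end{equation}
and $\|\nabla F_\lambda(w)\|^2\ge(4\gamma/n)F_\lambda(w)$.
\end{lem}

\noindent{\bf Remark:} The PL condition thus holds with $\mu=2\gamma/n$. No lower bound on the dual weights is needed, in contrast with~\cite[Lemma 2]{qi}. Theorem~\ref{thm:upper} shows that $\inf F_\lambda=0$. Our theorems use $F_\lambda$ only through (\ref{eq:sandwich}). They therefore also hold for any nonnegative penalty on $p$ that vanishes at the uniform weights, including a KL constraint.

\begin{defi}
A \textbf{query} $(i,w)$ returns $(c_i(w),\nabla c_i(w))$. The \textbf{query complexity} $Q$ is the smallest budget with which some randomized algorithm finds $w$ with $F_\lambda(w)\le\epsilon$, with probability at least $2/3$, for every $d$ and every model satisfying Assumption~\ref{ass}.
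\end{defi}

A query is one forward and one backward pass on one example. It determines the value and gradient of $e^{\ell_i/\lambda}$, so our lower bounds cover the oracle of~\cite{qi}.

\section{Basic Algorithm: DOVER}\label{sec:basic}

The per-example gradient $c_i\nabla c_i$ changes between two iterates for two reasons: $\nabla c_i$ changes, and $c_i$ changes. Only the first change is proportional to $\beta$. The second is present even for a linear model, and it is why the rate of PAGE does not improve for small $\beta$. We control it by penalizing the movement of the outputs at every dyadic time scale. The penalties alter the coefficient of each $\nabla c_i$ in the gradient. This does little harm, because Assumption~\ref{ass}(c) gives a gradient lower bound for \emph{every} choice of coefficients. We call the method Dyadic Output-anchored VariancE Reduction (DOVER).

One call starts at a point $w_0$ with $\|c(w_0)\|_n\le\rho$ and tries to halve the residual. Set
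\begin{equation}\label{eq:par}
B=\beta\rho+\frac{\Lambda^3}{\sqrt n},\qquad \eta=\frac1{4(1+B)},\qquad
q=2^m\in\Big(\frac{\sqrt n}{2\eta B},\frac{\sqrt n}{\eta B}\Big],
\end{equation}
where $m$ is an integer. Since $\eta B<1/4$, we have $m\ge1$. The method runs for $T=Nq$ iterations with batch sizes $b_0,\dots,b_{m-1}$, where
\begin{equation}\label{eq:batch}
N=\big\lceil 32\sqrt nB/\gamma+128m\big\rceil,\qquad
b_k=\big\lceil16\eta m2^k+80n(2^k/q)^{3/2}\big\rceil .
\end{equation}
Let $[t]_k=2^k\lfloor t/2^k\rfloor$, and let $\nu(t)$ be the largest $k\le m$ such that $2^k$ divides $t$. When $\nu(t)<m$, put $t^-=t-2^{\nu(t)}$. Iteration $t$ takes a step on the function
\[
\Gamma_t(w)=\frac12\|c(w)\|_n^2+\frac1{2m}\sum_{k=0}^{m-1}\|c(w)-c(w_{[t]_k})\|_n^2 .
\]
We call $w_{[t]_k}$ the anchor of level $k$. The gradient of $\Gamma_t$ at $w_t$ is $g_t=\frac1n\sum_ig_{t,i}$, where
\begin{equation}\label{eq:a}
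g_{t,i}=a_{t,i}\nabla c_i(w_t),\qquad a_t=2c(w_t)-\frac1m\sum_{k=0}^{m-1}c(w_{[t]_k}).
\end{equation}
The vector $a_t$ is never stored. Its $i$-th entry is recomputed by querying example $i$ at the anchors.

\begin{algorithm}[t]
\caption{DOVER$(w_0,\rho)$}\label{alg:basic}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\IF{$q$ divides $t$}
\STATE Compute $v_t=g_t$ by a full pass, and record $\|c(w_t)\|_n$
\ELSE
\STATE Draw a multiset $\mathcal S$ of $b_{\nu(t)}$ independent uniform indices
\STATE $v_t=v_{t^-}+b_{\nu(t)}^{-1}\sum_{i\in\mathcal S}(g_{t,i}-g_{t^-,i})$
\ENDIF
\STATE $w_{t+1}=w_t-\eta v_t$
\ENDFOR
\STATE \textbf{Return} the recorded point of least residual among those within $\rho\sqrt{8\eta T}$ of $w_0$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of One Stage}

Put $\delta_t=\|c(w_t)-c(w_{t^-})\|_n^2$ if $\nu(t)<m$, and $\delta_t=0$ otherwise. The main estimate bounds the movement of the outputs, summed over all scales, by the initial loss.

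\begin{lem}\label{lem:lyap}
Suppose Assumption~\ref{ass}(a),(b) holds and $\|c(w_0)\|_n\le\rho$. Let $\tau$ be the first $t\le T$ with $\Gamma_t(w_t)>\rho^2$, or $T$ if there is none. Then
\begin{equation}\label{eq:lyap}
\E\Big[\Gamma_\tau(w_\tau)+\frac\eta2\sum_{t<\tau}\|g_t\|^2+\frac\eta8\sum_{t<\tau}\|v_t\|^2+\frac1{4m}\sum_{t\le\tau}\delta_t\Big]\le\frac{\rho^2}2 .
\end{equation}
\end{lem}

\begin{thm}\label{thm:stage}
Suppose Assumption~\ref{ass}(a)--(c) holds and $\|c(w_0)\|_n\le\rho$. DOVER makes $O((n^{3/2}\beta\rho+n\Lambda^3)/\gamma)$ queries and stores $O(d\Lambda)$ numbers. With probability at least $1/2$, its output $w$ satisfies $\|c(w)\|_n\le\rho/2$.
\end{thm}

\section{A Restarted Variant (REDOVER)}\label{sec:restart}

REDOVER starts from $w^{(0)}=0$ and runs stages $k=0,\dots,K-1$. Stage $k$ calls DOVER$(w^{(k)},2^{-k})$ with fresh randomness until an output has residual at most $2^{-k-1}$, and takes that output as $w^{(k+1)}$. The test costs nothing, since DOVER has already computed the residual.

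\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $0<\epsilon\le1/8$, and put $\kappa=n(1+\beta)/\gamma$. Each procedure below returns a point with $F_\lambda(w)\le\epsilon$ for all $\lambda>0$ simultaneously.
\begin{enumerate}
\item[(i)] REDOVER with $K=\lceil\frac12\log_2(n/\epsilon)\rceil$. It stores $O(d\Lambda)$ numbers, and its expected number of queries is
\[
O\Big(\frac{n^{3/2}\beta}\gamma+\frac{n\Lambda^3}\gamma\log\frac n\epsilon\Big).
\]
\item[(ii)] REDOVER with $K=\lceil\log_2\kappa\rceil$, followed by $\lceil\log_2\log_2(4/\epsilon)\rceil$ Gauss--Newton steps. Its expected number of queries is
\[
O\Big(\frac{n^{3/2}\beta}\gamma+\frac{n\Lambda^3}\gamma\log(2\kappa)+n\log\log\frac1\epsilon\Big).
\]
\end{enumerate}
\end{thm}

\noindent{\bf Remark:} By Markov's inequality, both expressions also bound $Q$. The proof uses the kernel condition only within distance $O(\sqrt{n/\gamma})$ of the initial point. Unlike RECOVER, the method needs the finite data set and makes occasional full passes. The Gauss--Newton steps in (ii) store the Jacobian.

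\section{Lower Bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
There are absolute constants $n_0$ and $\gamma_0>0$ with the following property. Let $n\ge n_0$, $\gamma\le\gamma_0$, $0\le\beta\le\sqrt n$ and $\epsilon\le1/8$, and suppose that $1/\gamma$ and $\log\log(1/\epsilon)$ are at most $e^{\sqrt n}$. Then for every $\lambda>0$:
\begin{enumerate}
\item[(i)] $Q=\Omega(n+n^{3/2}\beta/\gamma)$;
\item[(ii)] if $\beta\ge n^{-1/2}$, then also $Q=\Omega\big(n\log\big(2+\frac{\log(1/\epsilon)}{\log n}\big)\big)$.
\end{enumerate}
The hard models are $C^\infty$, and their Jacobians are $\beta$-Lipschitz in operator norm.
\end{thm}

\noindent{\bf Remark:} Assumption~\ref{ass}(b) only makes the Jacobian $\sqrt n\beta$-Lipschitz, so the hard models lie in a smaller class. On that class, modified Gauss--Newton~\cite{nesterov} halves the initial residual in $O(1+\sqrt n\beta/\gamma)$ full passes. Theorem~\ref{thm:lower} shows that subsampling cannot reduce this cost. Theorem~\ref{thm:upper} shows that smoothness of the individual outputs already gives the same term $\sqrt n\beta/\gamma$.

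In the model for (i), the mean residual follows a chain of $\Theta(\sqrt n\beta/\gamma)$ links. Each link is opened by a random sign vector in $\{\pm1\}^n$. A perturbation that sums to zero over the examples ensures that a query reveals only one sign. Additional free parameters control the $n-1$ output directions orthogonal to the mean. They keep the kernel nondegenerate, but they do not help to lower the mean.

\begin{cor}\label{cor:tight}
In the range of Theorem~\ref{thm:lower}, the following hold for every $\lambda>0$. If $\beta\ge\Lambda^3\log(n/\gamma)/\sqrt n$, then
\[
Q=\Theta\Big(\frac{n^{3/2}\beta}{\gamma}+n\log\log\frac1\epsilon\Big).
\]
If $\gamma$ and $\epsilon$ are fixed, then $Q=\widetilde\Theta(n+n^{3/2}\beta)$ for all $0\le\beta\le\sqrt n$.
\end{cor}

\section{Conclusion}

For smooth overparameterized models, the exponential dependence on $1/\lambda$ in the guarantee of RECOVER can be removed, and the factor $1/\epsilon$ can be replaced by an additive $n\log\log(1/\epsilon)$. The $\sqrt n$ passes can be reduced in proportion to the curvature of the model, and no further. One regime is not settled. When $\beta\ll n^{-1/2}$ and $\gamma\to0$ together, our bounds can differ by a factor of up to $\widetilde O(1/\gamma)$. Our lower bound also treats the model as a black box, and it is open whether a standard architecture attains it.

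\appendix
\section*{Appendix}

\textbf{Notations.} For an iteration $t$, let $\Path(t)=\{t,t^-,(t^-)^-,\dots\}$, where the list stops just before it reaches $[t]_m$. It is empty if $q$ divides $t$. Passing from $s$ to $s^-$ deletes the lowest nonzero binary digit of $s$. Hence the elements of $\Path(t)$ have distinct levels $\nu(s)<m$, and for $\nu(s)<m$,
\begin{equation}\label{eq:path}
s\in\Path(t)\iff s\le t<s+2^{\nu(s)}.
\end{equation}
We write $\odot$ for the entrywise product, $\one$ for the all-ones vector, and $\Pi=I-\one\one^\top/n$. The letter $C$ denotes absolute constants.

\section{Proof of Lemma~\ref{lem:pl}}

Jensen's inequality gives $F_\lambda\ge\|c\|_n^2$, and $F_\lambda\le\max_ic_i^2\le n\|c\|_n^2$. Let $p_i\propto e^{c_i^2/\lambda}$ be the maximizer in (\ref{eq:dro}). Then $\nabla F_\lambda=2J^\top(p\odot c)$, so $\|\nabla F_\lambda\|^2\ge4\gamma\|p\odot c\|^2$. The KL term is nonnegative, so
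\[
F_\lambda^2\le\Big(\sum_ip_ic_i^2\Big)^2\le\|p\odot c\|^2\|c\|^2\le\|p\odot c\|^2\,nF_\lambda .
\]
Thus $\|p\odot c\|^2\ge F_\lambda/n$. \qed

\section{Proofs for Section~\ref{sec:basic}}

We first record an identity. Let $\nu=\nu(s)<m$. For $k\le\nu$ we have $[s]_k=s$ and $[s^-]_k=s^-$. For $k>\nu$ we have $[s]_k=[s^-]_k$. So (\ref{eq:a}) gives
\begin{equation}\label{eq:da}
a_s-a_{s^-}=\Big(2-\frac{\nu+1}m\Big)\big(c(w_s)-c(w_{s^-})\big),\qquad \|a_s-a_{s^-}\|_n^2\le4\delta_s .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:lyap}}

Since $a_t=c(w_t)+\frac1m\sum_k(c(w_t)-c(w_{[t]_k}))$, convexity of the squared norm gives $\|a_t\|_n^2\le4\Gamma_t(w_t)$. Hence $\|a_t\|_n\le2\rho$ for $t<\tau$.

\emph{Descent.} Let $t<\tau$, $z=w_{t+1}-w_t$ and $\Delta=c(w_{t+1})-c(w_t)$. The function $\Gamma_t$ is quadratic in $c$, so
\[
\Gamma_t(w_{t+1})=\Gamma_t(w_t)+\tfrac1n\langle a_t,\Delta\rangle+\|\Delta\|_n^2 .
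\]
By Assumption~\ref{ass}(a),(b), $|\Delta_i|\le\|z\|$ and $|\Delta_i-\langle\nabla c_i(w_t),z\rangle|\le\beta\|z\|^2/2$. Therefore
\[
\Gamma_t(w_{t+1})\le\Gamma_t(w_t)+\langle g_t,z\rangle+(1+\beta\rho)\|z\|^2 .
\]
Substituting $z=-\eta v_t$ and using $(1+\beta\rho)\eta\le1/4$, we get
\[
\Gamma_t(w_{t+1})\le\Gamma_t(w_t)-\frac\eta2\|g_t\|^2-\frac\eta4\|v_t\|^2+\frac\eta2\|v_t-g_t\|^2 .
\]

\emph{Resetting the anchors.} Between times $s-1$ and $s$, the anchors of levels $k\le\nu(s)$ move to $w_s$ and the others stay. If $\nu(s)<m$, the old anchor of level $\nu(s)$ is $w_{s^-}$. Thus $\Gamma_s(w_s)\le\Gamma_{s-1}(w_s)-\delta_s/(2m)$ for every $s\ge1$. Summing, and using $\Gamma_0(w_0)\le\rho^2/2$,
\begin{equation}\label{eq:tele}
\Gamma_\tau(w_\tau)+\frac\eta2\sum_{t<\tau}\|g_t\|^2+\frac\eta4\sum_{t<\tau}\|v_t\|^2+\frac1{2m}\sum_{t\le\tau}\delta_t
\le\frac{\rho^2}2+\frac\eta2\sum_{t<\tau}\|v_t-g_t\|^2 .
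\end{equation}

\emph{Variance.} Let $\mathcal F_s$ be generated by the indices drawn before iteration $s$. The points $w_0,\dots,w_s$ and the event $\{s<\tau\}$ are $\mathcal F_s$-measurable. For $\nu(s)<m$ put
\[
\xi_s=\big((v_s-g_s)-(v_{s^-}-g_{s^-})\big)\,1_{\{s<\tau\}} .
\]
Then $\xi_s$ is $\mathcal F_{s+1}$-measurable and $\E[\xi_s\mid\mathcal F_s]=0$. Write
\[
g_{s,i}-g_{s^-,i}=(a_{s,i}-a_{s^-,i})\nabla c_i(w_s)+a_{s^-,i}\big(\nabla c_i(w_s)-\nabla c_i(w_{s^-})\big).
\]
For $s<\tau$, (\ref{eq:da}) shows that the mean of its squared norm over $i$ is at most $8\delta_s+8\beta^2\rho^2\|w_s-w_{s^-}\|^2$. Hence
\begin{equation}\label{eq:xi}
\E[\|\xi_s\|^2\mid\mathcal F_s]\le\frac{8\cdot1_{\{s<\tau\}}}{b_{\nu(s)}}\Big(\delta_s+B^2\eta^22^{\nu(s)}\sum_{s^-\le t<s}\|v_t\|^2\Big).
\end{equation}
For $t<\tau$ we have $v_t-g_t=\sum_{s\in\Path(t)}\xi_s$. Martingale differences are orthogonal, so (\ref{eq:path}) gives
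\[
\E\sum_{t<\tau}\|v_t-g_t\|^2\le\sum_{t<T}\E\Big\|\sum_{s\in\Path(t)}\xi_s\Big\|^2=\sum_{s<T,\ \nu(s)<m}2^{\nu(s)}\,\E\|\xi_s\|^2 .
\]
The intervals $[s^-,s)$ of a given level are disjoint. So (\ref{eq:xi}) implies
\[
\frac\eta2\E\sum_{t<\tau}\|v_t-g_t\|^2\le\Big(\max_{k<m}\frac{4\eta2^k}{b_k}\Big)\E\sum_{s<\tau}\delta_s+\Big(4\eta^3B^2\sum_{k<m}\frac{4^k}{b_k}\Big)\E\sum_{t<\tau}\|v_t\|^2 .
\]
By (\ref{eq:batch}) the first coefficient is at most $1/(4m)$. Also
\[
\sum_{k<m}\frac{4^k}{b_k}\le\frac{q^{3/2}}{80n}\sum_{k<m}2^{k/2}\le\frac{q^2}{32n},
\]
and $\eta^2B^2q^2\le n$, so the second coefficient is at most $\eta/8$. All the variables take finitely many values. We may therefore take expectations in (\ref{eq:tele}) and move both terms to the left, which gives (\ref{eq:lyap}). \qed

\subsection{Proof of Theorem~\ref{thm:stage}}

\emph{Success probability.} By Markov's inequality, with probability at least $1/2$ the quantity inside the expectation in (\ref{eq:lyap}) is at most $\rho^2$. Work on this event. Then $\Gamma_\tau(w_\tau)\le\rho^2$, which forces $\tau=T$. Moreover $\sum_{t<T}\|v_t\|^2\le8\rho^2/\eta$, so every iterate lies within $\rho\sqrt{8\eta T}$ of $w_0$. Assumption~\ref{ass}(c) at these iterates gives
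\[
\|g_t\|^2=n^{-2}\|J(w_t)^\top a_t\|^2\ge(\gamma/n)\|a_t\|_n^2 .
\]
Thus
\begin{equation}\label{eq:sums}
\sum_{t<T}\|a_t\|_n^2\le\frac{2n\rho^2}{\gamma\eta},\qquad\sum_{t<T}\delta_t\le4m\rho^2 .
\end{equation}
If $q$ divides $s$, then $a_s=c(w_s)$. Telescoping (\ref{eq:da}) along $\Path(t)$ and applying Cauchy--Schwarz with $\sum_{s\in\Path(t)}2^{\nu(s)}\le q$,
\[
\|a_t-c(w_{[t]_m})\|_n^2\le4\Big(\sum_{s\in\Path(t)}\sqrt{\delta_s}\Big)^2\le4q\sum_{s\in\Path(t)}2^{-\nu(s)}\delta_s .
\]
By (\ref{eq:path}) and (\ref{eq:sums}), the sum of the right side over $t<T$ is at most $16qm\rho^2$. Hence
\[
q\sum_{j=0}^{N-1}\|c(w_{jq})\|_n^2=\sum_{t<T}\|c(w_{[t]_m})\|_n^2\le\frac{4n\rho^2}{\gamma\eta}+32qm\rho^2 .
\]
Since $\eta q>\sqrt n/(2B)$, the least recorded squared residual is at most $\rho^2(8\sqrt nB/\gamma+32m)/N\le\rho^2/4$.

\emph{Cost.} Let $\nu(t)=k<m$. Computing $g_{t,i}-g_{t^-,i}$ takes queries at $w_t$, at $w_{t^-}$, and at the anchors of levels $k+1,\dots,m-1$. These are at most $m-k+1$ queries. Each block of $q$ iterations has one full pass and $q/2^{k+1}$ iterations of level $k$. So it costs at most
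\[
n+\sum_{k<m}\frac{q(m-k+1)b_k}{2^{k+1}}\le n+q(m+1)+8\eta qm^2(m+1)+40n\sum_{l\ge1}(l+1)2^{-l/2}.
\]
From (\ref{eq:par}) we get $q\le4\sqrt n+4n/\Lambda^3$, $m=O(\Lambda)$ and $\eta q\le n/\Lambda^3$. A block therefore costs $O(n)$. Since $\sqrt nB\ge\Lambda^3$, there are $N=O(\sqrt nB/\gamma)$ blocks, which gives the query bound. It also gives $\eta T=O(n/\gamma)$.

\emph{Memory.} On entering iteration $t\ge1$, the method needs $w_t$, the best recorded point, and the pairs $(w,v)$ at the times $[t-1]_k$, $k\le m$. These times include $t^-$ and all anchor times of $t$ and $t^-$ that precede $t$. \qed

\section{Proofs for Section~\ref{sec:restart}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:stage}, each stage makes at most two calls in expectation. Summing over $\rho=2^{-k}$, the first $K$ stages cost $O((n^{3/2}\beta+Kn\Lambda^3)/\gamma)$ queries in expectation, and $\|c(w^{(K)})\|_n\le2^{-K}$. Together with (\ref{eq:sandwich}) this proves (i).

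For (ii), a Gauss--Newton step is $w^+=w+z$ with $z=-J^\top(JJ^\top)^{-1}c(w)$. It costs $n$ queries. We have $Jz=-c(w)$ and $\|z\|^2\le(n/\gamma)\|c(w)\|_n^2$, so for every $i$,
\[
|c_i(w^+)|\le\frac\beta2\|z\|^2\le\frac\kappa2\|c(w)\|_n^2 .
\]
The quantity $e=\kappa\|c(w)\|_n/2$ thus satisfies $e^+\le e^2$, and it starts at no more than $1/2$. After $j$ steps, $F_\lambda\le4ne^2/\kappa^2\le4\cdot2^{-2^{j+1}}$. This proves (ii).

Finally, each stage moves by $O(2^{-k}\sqrt{n/\gamma})$, and the Gauss--Newton steps have total length $O(\sqrt{n/\gamma})$. Lemma~\ref{lem:lyap} does not use the kernel condition. So that condition is used only within $O(\sqrt{n/\gamma})$ of the origin, as claimed in the remark.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Each hard model depends on independent uniform \emph{keys} $s_1,\dots,s_M\in\{\pm1\}^n$. Put $u_j=s_j/\sqrt n$ and $s_{<j}=(s_1,\dots,s_{j-1})$. Each model comes with maps $\varphi_j(w;s_{<j})$ into the unit ball of $\R^n$. We say that $w$ \emph{hits} key $j$ if $\langle u_j,\varphi_j(w;s_{<j})\rangle\ge1/8$.

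\begin{lem}\label{lem:keys}
Suppose there are fixed functions $\mathcal A_1,\dots,\mathcal A_M$ such that the answer to the query $(i,w)$ equals $\mathcal A_j(i,w,s_{<j},s_{j,i})$ whenever $w$ hits none of the keys $j,\dots,M$. If an algorithm makes fewer than $M\lfloor n/256\rfloor$ queries, its output hits key $M$ with probability at most $nM^2e^{-n/512}$.
\end{lem}

\begin{proof}
Fix the random seed of the algorithm and let $l=\lfloor n/256\rfloor$. Add dummy queries so that the output is the point of query number $Ml$. Split the queries into $M$ consecutive phases of length $l$. Consider a simulated run in which every query of phase $j$ is answered by $\mathcal A_j$.

Take a query point $w$ of phase $j$ in this run. Condition on $s_{<j}$ and on the fewer than $l$ entries of $s_j$ read so far. This determines $w$ and $\varphi_j(w;s_{<j})$, and the other entries of $s_j$ remain independent and uniform. The entries already read contribute at most $\sqrt{l/n}\le1/16$ to $\langle u_j,\varphi_j\rangle$. By Hoeffding's inequality, the others contribute $1/16$ or more with probability at most $e^{-n/512}$. For a key $k>j$, condition on $s_{<k}$ instead, and the same bound holds.

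By a union bound, except with probability $nM^2e^{-n/512}$, no query of any phase $j$ hits a key $k\ge j$. On that event, induction over the queries shows that the simulated run is the real run. Its output then does not hit key $M$.
\end{proof}

We always have $M\le ne^{\sqrt n}$ below, so this probability is less than $1/2$ for $n\ge n_0$. Suppose that the model satisfies Assumption~\ref{ass} for all keys, that the hypothesis of Lemma~\ref{lem:keys} holds, and that $F_\lambda(w)>\epsilon$ whenever $w$ misses key $M$. Averaging over the keys then gives
\begin{equation}\label{eq:Q}
Q\ge M\lfloor n/256\rfloor .
\end{equation}

\subsection{A Chain without Critical Points}

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,\frac14]$, equals $1$ on $[\frac12,\infty)$, and lies in $(0,1)$ in between. Let $\sigma(t)=\int_{-\infty}^t\Psi(z+\frac14)\,dz$. Then $\sigma=0$ on $(-\infty,0]$, $0\le\sigma'\le1$, and $\sigma'=1$ on $[\frac14,\infty)$.

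For $y\in\R^n$ put $R(y)=\sqrt{1+\|y\|^2}$ and $\pi(y)=\nabla R(y)=y/R(y)$. Then $\|\pi\|<1$ and $D\pi=(I-\pi\pi^\top)/R$, so $\|D\pi\|\le1$ and $\|D^2\pi\|\le3$. For $x=(x_1,\dots,x_M)\in(\R^n)^M$, let $\alpha_j=\langle u_j,\pi(x_j)\rangle$ and $\alpha_0=1$. Define
\begin{align*}
h(x)&=\sum_{j=1}^M\Big[\frac{R(x_j)-1}2-\Psi(\alpha_{j-1})(1+\alpha_j)\Big]-\sigma\Big(\langle u_M,x_M\rangle-\frac{R(x_M)}4\Big),\\
S_j(x)&=\sum_{k\ge j}\Psi(2\alpha_k)^2,\qquad G_j(x)=\Psi(\alpha_{j-1})\big(1-\Psi(S_j(x))\big),\\
\Phi(x)&=\sum_{j=1}^MG_j(x)\,\Pi\big(s_j\odot\pi(x_j)\big),\qquad H(x)=\frac{h(x)+1}{\sqrt n}\,\one-\Phi(x).
\end{align*}
The argument of $\sigma$ equals $R(x_M)(\alpha_M-\frac14)$.

\begin{lem}\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that, for all keys:
\begin{enumerate}
\item[(a)] $H(0)=0$, and $h(x)\ge-2M$ whenever $\alpha_M<1/8$;
\item[(b)] $\|\nabla h(x)\|\ge1/8$ for every $x$;
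\item[(c)] $\|\nabla h\|\le C_0\sqrt M$, $\|D\Phi\|\le C_0$ and $\|D^2H\|\le C_0$ everywhere;
\item[(d)] on the open set where $\alpha_k<1/8$ for all $k\ge j$, the coordinate $H_i$ agrees with a smooth function determined by $(i,j,s_{<j},s_{j,i})$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $h(0)=-1$ and $\Phi(0)=0$. If $\alpha_M<1/8$, the $\sigma$ term vanishes, and each bracket in $h$ is at least $-2$.

(b) For a block $j$, write $u=u_j$, $\pi=\pi(x_j)$ and $\alpha=\alpha_j$, and set
\[
\theta=\frac{\Psi(\alpha_{j-1})+\Psi'(\alpha_j)(1+\alpha_{j+1})}{R(x_j)}\ge0,
\]
omitting the second summand if $j=M$. Let $\vartheta\in[0,1]$ be the value of $\sigma'$ if $j=M$, and $0$ otherwise. Differentiation gives
\begin{align}
\nabla_{x_j}h&=\Big(\frac12+\theta\alpha+\frac\vartheta4\Big)\pi-(\theta+\vartheta)u,\label{eq:g1}\\
-\langle\nabla_{x_j}h,u\rangle&=\theta(1-\alpha^2)+\vartheta\Big(1-\frac\alpha4\Big)-\frac\alpha2 .\label{eq:g2}
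\end{align}
If all $\alpha_j\ge1/2$, take $j=M$. Then $\vartheta=1$, and (\ref{eq:g2}) is at least $1/4$. Otherwise take the first $j$ with $\alpha_j<1/2$. Then $\Psi(\alpha_{j-1})=1$, so $\theta\ge1/R(x_j)$. There are three cases.
\begin{itemize}
\item If $\alpha\le-1/2$, then (\ref{eq:g2}) is at least $1/4$.
\item If $|\alpha|<1/2$ and $\theta\ge1/2$, then (\ref{eq:g2}) is at least $3/8-1/4=1/8$.
\item If $|\alpha|<1/2$ and $\theta<1/2$, then $R(x_j)>2$ and $\|\pi\|^2>3/4$. The component of (\ref{eq:g1}) orthogonal to $u$ has norm at least $\frac14\sqrt{\|\pi\|^2-\alpha^2}>1/8$.
\end{itemize}

(c) Each summand of $h$ has bounded first and second derivatives and involves at most two adjacent blocks. Each block occurs in at most two summands. Hence $\|\nabla h\|\le C\sqrt M$ and $\|\nabla^2h\|\le C$.

If $G_j(x)\ne0$, then $\alpha_{j-1}>1/4$ and $S_j<1/2$. The latter forces $\alpha_k<1/4$ for all $k\ge j$. So at most one $G_j$ is nonzero at any point. Where $G_j=0$, one of its two factors vanishes together with all its derivatives. Thus at most one summand contributes to $D\Phi(x)$ and $D^2\Phi(x)$. For that summand, the terms of $S_j$ depend on different blocks. Therefore $\|\nabla S_j\|^2\le C\sum_{k\ge j}\Psi(2\alpha_k)^2\le C$, and $\nabla^2S_j$ is block diagonal with bounded blocks. It follows that $G_j$ and its first two derivatives are bounded. The same holds for $\Pi(s_j\odot\pi(x_j))$, because $\Pi$ and multiplication by $s_j$ have norm at most one. The product rule gives $\|D\Phi\|,\|D^2\Phi\|\le C$, and $\|D^2H\|\le\|\nabla^2h\|+\|D^2\Phi\|$.

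(d) On this set, $\Psi(\alpha_k)=\Psi(2\alpha_k)=0$ for $k\ge j$, and the $\sigma$ term vanishes. Hence $G_k=0$ for $k>j$, and $G_j=\Psi(\alpha_{j-1})$. For $k<j$, the sum $S_k$ may be cut off at index $j-1$. The only remaining terms of $H_i$ that involve $s_j,\dots,s_M$ are
\[
-\frac{\Psi(\alpha_{j-1})\alpha_j}{\sqrt n}-\Psi(\alpha_{j-1})\Big(s_{j,i}\pi_i(x_j)-\frac{\alpha_j}{\sqrt n}\Big)=-\Psi(\alpha_{j-1})\,s_{j,i}\,\pi_i(x_j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\gamma_0=1/(2048C_0^2)$. We use three models. The first and third rely on the following fact about a unit vector $u$:
\begin{equation}\label{eq:cone}
\|y-u\|^2\le\tfrac12\quad\Longrightarrow\quad y\ne0\ \text{ and }\ \langle u,y/\|y\|\rangle\ge1/\sqrt2 .
\end{equation}
It holds because $2\langle u,y\rangle\ge\|y\|^2+\frac12\ge\sqrt2\|y\|$. We read $0/\|0\|$ as $0$.

\paragraph{The term $n$.} Take $M=1$, $c(w)=(w-s_1)/2$ and $\varphi_1(w)=w/\|w\|$. Assumption~\ref{ass} holds with a constant Jacobian, and a query to example $i$ depends only on $s_{1,i}$. If $w$ misses the key, (\ref{eq:cone}) gives $\|w-s_1\|^2>n/2$, so $F_\lambda(w)\ge\|c(w)\|_n^2>1/8$. By (\ref{eq:Q}), $Q=\Omega(n)$.

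\paragraph{The term $n^{3/2}\beta/\gamma$.} We may assume $\beta>0$. Put
\[
\zeta=\sqrt{128\gamma}\le\frac1{4C_0},\qquad r=\frac{4C_0^2\zeta}\beta,\qquad
M=\Big\lfloor\frac{\sqrt n}{4\zeta r}\Big\rfloor=\Big\lfloor\frac{\sqrt n\beta}{2048C_0^2\gamma}\Big\rfloor .
\]
If $M=0$, the previous bound already gives (i). Otherwise let $w=(x,\omega)\in(\R^n)^M\times\R^n$, and define
\[
c(x,\omega)=\one+\tfrac12\Pi\omega+\zeta r\,H(x/r),\qquad\varphi_j(w)=\pi(x_j/r).
\]

We check Assumption~\ref{ass} using Lemma~\ref{lem:chain}. First, $c(0)=\one$. Second, the Jacobian is Lipschitz in operator norm with constant $\zeta C_0/r\le\beta$. Third, $\beta\le\sqrt n$ gives $\zeta^2M/n\le1/(16C_0^2)$, so
\[
\|\nabla c_i\|\le\tfrac12+\zeta C_0\sqrt{M/n}+\zeta C_0\le1 .
\]
For the kernel, write $a=a_0\one/\sqrt n+a_\perp$ with $a_\perp=\Pi a$. The values of $\Phi$ are orthogonal to $\one$, so
\[
J^\top a=\big(\zeta(a_0\nabla h-D\Phi^\top a_\perp),\ \tfrac12a_\perp\big),
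\]
with the derivatives evaluated at $x/r$. Using $\|y-z\|^2\ge\frac12\|y\|^2-\|z\|^2$,
\[
\|J^\top a\|^2\ge\frac{\zeta^2}{128}a_0^2+\Big(\frac14-\zeta^2C_0^2\Big)\|a_\perp\|^2\ge\gamma\|a\|^2 .
\]

Lemma~\ref{lem:chain}(d) gives the hypothesis of Lemma~\ref{lem:keys}. It covers gradients as well as values, because the identity holds on an open set. If $w$ misses key $M$, then
\[
\|c(w)\|_n\ge\frac1n\sum_ic_i(w)=1+\frac{\zeta r\,(h(x/r)+1)}{\sqrt n}\ge1-\frac{2M\zeta r}{\sqrt n}\ge\frac12,
\]
so $F_\lambda(w)\ge1/4>\epsilon$. Now (\ref{eq:Q}) proves (i).

\paragraph{The accuracy term.} Let $\beta\ge n^{-1/2}$ and $M=\big\lfloor\log_3\frac{\log(1/\epsilon)}{4\log n}\big\rfloor$. If $M<1$, then (ii) follows from $Q=\Omega(n)$. Otherwise put $r_j=n^{-3^{j-1}}$, so that $r_{j+1}=r_j^3$. Let $z_j=\sum_{k\le j}r_ku_k$ and $z_0=0$. On $\R^n$ define $\chi_0=1$ and
\[
\chi_j(w)=1-\Psi\Big(\frac{\|w-z_j\|^2}{r_j^2}\Big),\qquad
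c(w)=\frac12\Big(w-\sum_{j=1}^M\chi_{j-1}(w)\,r_ju_j\Big),\qquad
\varphi_j(w)=\frac{w-z_{j-1}}{\|w-z_{j-1}\|}.
\]
For $j\ge1$ we have $\|\nabla\chi_j\|\le C/r_j$ and $\|\nabla^2\chi_j\|\le C/r_j^2$. So for $n\ge n_0$,
\[
\|J-I/2\|\le C\sum_jr_j^2\le\frac14,\qquad \|D^2c\|\le C\sum_jr_j\le n^{-1/2},\qquad\|c(0)\|\le\sum_jr_j\le1 .
\]
These bounds imply Assumption~\ref{ass}, since $\gamma\le1/16$.

If $w$ misses key $k$, then (\ref{eq:cone}) with $y=(w-z_{k-1})/r_k$ gives $\|w-z_k\|^2>r_k^2/2$. Hence $\chi_k$ vanishes near $w$. If $w$ misses the keys $j,\dots,M$, then near $w$ the residual $c_i$ involves them only through $\chi_{j-1}r_ju_{j,i}$. Since $\chi_{j-1}$ depends only on $s_{<j}$, the hypothesis of Lemma~\ref{lem:keys} holds.

For $1\le j<M$ we have $\|z_M-z_j\|\le2r_{j+1}\le r_j/2$, so $\chi_j(z_M)=1$. Thus $c(z_M)=0$, and the bound on $J-I/2$ gives $\|c(w)\|\ge\|w-z_M\|/4$. If $w$ misses key $M$, then
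\[
F_\lambda(w)\ge\|c(w)\|_n^2>\frac{r_M^2}{32n}\ge r_M^4=n^{-4\cdot3^{M-1}}\ge\epsilon .
\]
Now (\ref{eq:Q}) proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

For $\beta\le\sqrt n$ we have $\log(2\kappa)=O(\log(n/\gamma))$. Under the first hypothesis, the middle term in Theorem~\ref{thm:upper}(ii) is therefore $O(n^{3/2}\beta/\gamma)$, which gives the upper bound. For the lower bound, note that
\[
\log\log\frac1\epsilon\le\log\Big(2+\frac{\log(1/\epsilon)}{\log n}\Big)+\log\log n
\qquad\text{and}\qquad \log\log n\le\frac{\sqrt n\beta}\gamma,
\]
and add the two parts of Theorem~\ref{thm:lower}. The second statement follows from Theorem~\ref{thm:upper}(i) and Theorem~\ref{thm:lower}(i). \qed

\end{document}
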